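# CONVERGENCE RATES OF PENALIZED REGRESSION UNDER MISSPECIFIED SMOOTHNESS: THE EXACT CONDITION ON THE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simon and Shojaie (2021) bound the error of seminorm-penalized least squares by the approximation error of a smooth representative, plus a term determined by its penalty. Their theorem assumes sub-Gaussian errors and metric entropy $O(\delta^{-\alpha})$, with $0<\alpha<2$. We determine exactly which error distributions it tolerates. For independent, identically distributed, centered errors, its conclusion holds for all designs and all such penalties if and only if
$$\int_0^\infty\{t\Pr(|\epsilon|>t)\}^{(2-\alpha)/(2+\alpha)}\,dt<\infty .$$
In particular, any moment of order above $4/(2-\alpha)$ suffices, with no boundedness or envelope condition on the functions. The upper bound holds in expectation at every sample size and allows heteroscedastic errors. For heavier polynomial tails with finite variance, it gives the exact worst-case order of the risk. We also prove a converse, which shows when the representative bound cannot be improved by any tuning rule. As an application, we find the exact rate at which a $k$th-order total-variation or Sobolev penalty estimates functions of lower-order bounded variation. This includes the rate conjectured by Simon and Shojaie.

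**Key words and phrases:** Heavy tails, metric entropy, misspecification, penalized regression, Sobolev, total variation.

## 1. Introduction

Consider responses at fixed design points $x_1,\dots,x_n\in\mathcal X$,
$$y_i=f^*(x_i)+\epsilon_i,\tag{1.1}$$
with independent errors of mean zero. Write $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and use the same notation for vectors in $\mathbb R^n$. Given a seminorm $P$ on a linear space $\mathcal F$ of functions, we estimate $f^*$ by
$$\hat f_\lambda\in\operatorname*{argmin}_{f\in\mathcal F}\ \tfrac12\|y-f\|_n^2+\lambda P(f).\tag{1.2}$$
Smoothness is misspecified when $f^*\notin\mathcal F$.

Theorem 1 of Simon and Shojaie (2021) treats this situation through representatives $f_n^O\in\mathcal F$. Let the unit ball of $P$ have entropy at most $A\delta^{-\alpha}$ in the empirical norm, and let $\lambda_n^{-1}=O_p\{n^{2/(2+\alpha)}P(f_n^O)^{(2-\alpha)/(2+\alpha)}\}$. The theorem states that
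$$\|\hat f_{\lambda_n}-f^*\|_n^2\le\|f_n^O-f^*\|_n^2+O_p\{\lambda_nP(f_n^O)\}.\tag{1.3}$$
It builds on Theorem 10.2 of van de Geer (2000), and Sadhanala and Tibshirani (2019) give a related result for additive models. All three assume sub-Gaussian errors, which is what chaining in the empirical norm requires.

We show that (1.3) is governed by a much weaker integral condition on the error tail, which is both sufficient (Theorem 1) and necessary (Theorem 2). When the condition fails, no choice of $\lambda$ restores the Gaussian rate in general. We then ask whether balancing the two terms of (1.3) gives the true rate of the estimator, and give conditions under which it does (Theorem 3). For total-variation and Sobolev penalties, the resulting upper and lower bounds match.

The closest work on heavy tails concerns least squares over a uniformly bounded class with a random design. Han and Wellner (2019) obtain the Gaussian rate from essentially $1+2/\alpha$ moments, under uniform or bracketing entropy, when the errors are independent of the covariates. Kuchibhotla and Patra (2022) allow such dependence, using bracketing, supremum-norm or uniform entropy together with local envelopes. For particular smoothness classes, their moment requirements can be milder than ours. Mendelson (2016) handles weak moments through sub-Gaussian-type assumptions on the class, and Bartl and Mendelson (2025) replace least squares by another procedure. Averkamp and Houdré (2005) give moment conditions for wavelet thresholding. These results do not cover (1.2) under an empirical entropy bound alone. We are not aware of an earlier polynomial moment condition, or a characterization, for (1.3) in this generality. On the side of misspecification, Miller and Hohage (2022) obtain upper bounds for oversmoothing penalties by interpolation theory.

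## 2. Framework

We take the minimum in (1.2) to be attained for every $y$. This loses no generality, since one can pass to the finite-dimensional space of fitted vectors with its quotient seminorm.

Let $\mathcal G\subset\mathcal F$ be a subspace of dimension $m<\infty$ on which $P$ vanishes, and let $\Pi$ project $\mathbb R^n$ orthogonally onto its vectors of values. With $H$ the logarithm of the covering number, we assume that
$$H\big(\delta,\{f-\Pi f: f\in\mathcal F,\ P(f)\le1\},\|\cdot\|_n\big)\le A\delta^{-\alpha}\quad\text{for all }\delta>0,\tag{2.1}$$
where $0<\alpha<2$. The choice $\mathcal G=\{0\}$ gives the hypothesis of Simon and Shojaie (2021).

The errors need not share a distribution. We assume that
$$\Pr(|\epsilon_i|>t)\le S(t)\equiv\Pr(\xi>t)\quad\text{for all }i\text{ and }t\geq 0,\tag{2.2}$$
for some random variable $\xi\ge0$ with $0<\sigma^2\equiv \mathrm E\xi^2<\infty$. Random designs are covered when these assumptions hold conditionally. Define
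$$\theta=\frac{2-\alpha}{2+\alpha},\qquad s=\frac1\alpha-\frac12,\qquad q_\alpha=\frac4{2-\alpha},\qquad J=\int_0^\infty\{tS(t)\}^\theta\,dt .$$
Note that $q_\alpha=2+1/s=1+1/\theta$.

The argument has two steps.

i) The errors enter the loss only through their squared distance from a symmetric convex set.

ii) For such a distance, keeping a random fraction $p$ of a vector of random signs multiplies the expectation by at most $2p$. Large errors can therefore be charged in proportion to how often they occur.

### 2.1. Illustrative example

The exponent $q_\alpha$ can be seen in the weighted $\ell_1$ penalty $P(f)=n^{-1/2}\sum_i i^s|f(x_i)|$. This dominates the norm $Q_n$ of Section S.3, so it satisfies (2.1). The estimator soft-thresholds $y_i$ at $\lambda\sqrt n\,i^s$. Take $f^*=0$, identically distributed errors, $\lambda=n^{-2/(2+\alpha)}$ and $K=n^{\alpha/(2+\alpha)}$. Then
$$n^{2/(2+\alpha)}\,\mathrm E\|\hat f_\lambda\|_n^2=\frac1K\sum_{i\le n}\mathrm E\{|\epsilon_1|-(i/K)^s\}_+^2\longrightarrow\int_0^\infty \mathrm E(|\epsilon_1|-u^s)_+^2\,du .$$
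The limit is a constant multiple of $\mathrm E|\epsilon_1|^{q_\alpha}$. We will see that no seminorm is much more sensitive to the errors than this one.

### 2.2. Representative inequalities

Let $D=\{u\in\mathbb R^n:\langle u,f\rangle_n\le P(f)\text{ for all }f\in\mathcal F\}$. This set is closed, convex and symmetric. For $z\in\mathbb R^n$, put
$$N_\lambda(z)=\sup_{f\in\mathcal F}\big\{2\langle z,f\rangle_n-\|f\|_n^2-2\lambda P(f)\big\}=\Big[\sup_{\|f\|_n\le1}\{\langle z,f\rangle_n-\lambda P(f)\}\Big]^2.\tag{2.3}$$
The second form follows by optimizing over the scale of $f$. Clearly $N_\lambda$ is nonincreasing in $\lambda$. Its square root is the *noise barrier* of Bellec (2018).

**Lemma 1.** *We have $N_\lambda(z)=\min_{u\in\lambda D}\|z-u\|_n^2$ and $\|\hat f_\lambda\|_n^2=N_\lambda(y)$. For every $\lambda>0$ and $f^O\in\mathcal F$,*
$$N_\lambda(\epsilon)\le\|\hat f_\lambda-f^*\|_n^2\le\|f^O-f^*\|_n^2+4\lambda P(f^O)+N_\lambda(\epsilon),\tag{2.4}$$
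$$\lambda P(\hat f_\lambda)\le\|f^O-f^*\|_n^2+3\lambda P(f^O)+N_{\lambda/2}(\epsilon).\tag{2.5}$$

The lower bound in (2.4) is Proposition 2.1 of Bellec (2018). The upper bounds rearrange Lemma 1 of Simon and Shojaie (2021). The next lemma is step ii). Throughout, $r$ is a vector of independent uniform signs, and products of vectors are taken coordinatewise.

**Lemma 2.** *Let $N(z)$ be the squared distance from $z$ to a nonempty, closed, convex, symmetric subset of $\mathbb R^n$. Let $I$ contain each index independently with probability $p\in(0,1]$, independently of $r$. Then*
$$\mathrm E\,N(r\mathbf 1_I)\le2p\,\mathrm E\,N(r).$$

Both lemmas are proved in Section S.1. To state the main bound, define
$$\kappa(\rho)=(A/n)^{2/(2+\alpha)}\rho^{2\alpha/(2+\alpha)},\qquad\Psi(\kappa)=\int_0^\infty\min\big[tS(t),\ \kappa\{tS(t)\}^\theta\big]\,dt .$$
Here $\kappa(\rho)$ is the usual Gaussian rate over a ball of radius $\rho$. Always $\Psi(\kappa)\le J\kappa$, and $\Psi(\kappa)\to0$ as $\kappa\to0$.

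**Theorem 1.** *Assume* (1.1), (2.1) *and* (2.2).

*(a) There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $n$, $f^*$, $f^O\in\mathcal F$, $\rho>0$ and $\lambda\ge\Psi\{\kappa(\rho)\}/\rho$,*
$$\mathrm E\|\hat f_\lambda-f^*\|_n^2\le\|f^O-f^*\|_n^2+4\lambda P(f^O)+C_\alpha\Psi\{\kappa(\rho)\}+\frac{\sigma^2m}n.\tag{2.6}$$

*(b) Suppose that $A$, $\alpha$ and $S$ do not depend on $n$, and that $J<\infty$. Let $f_n^O\in\mathcal F$ have $P(f_n^O)>0$. For any $\lambda_n$, possibly data-dependent, with $\lambda_n^{-1}=O_p\{n^{2/(2+\alpha)}P(f_n^O)^\theta\}$,*
$$\|\hat f_{\lambda_n}-f^*\|_n^2\le\|f_n^O-f^*\|_n^2+O_p\{\lambda_nP(f_n^O)+m/n\}.$$

The proof is in Section S.2. With $m=0$, part (b) is exactly (1.3), with sub-Gaussianity replaced by $J<\infty$. By Markov's inequality, it applies whenever $\sup_i\mathrm E|\epsilon_i|^q<\infty$ for some $q>q_\alpha$.

Part (a) also covers heavier tails. For $S(t)=\min(1,t^{-q})$, direct integration gives
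$$\Psi\{\kappa(1)\}\asymp\begin{cases}n^{-2/(2+\alpha)},&q>q_\alpha,\\ n^{-2/(2+\alpha)}\log n,&q=q_\alpha,\\ n^{-(q-2)/\{\alpha(q-1)\}},&2<q<q_\alpha.\end{cases}\tag{2.7}$$

### 2.3. Necessity of the tail condition

A single penalty shows that these conclusions cannot be improved.

**Theorem 2.** *For each $\alpha\in(0,2)$ there exist a triangular array of design points in $[-1,1]$, a linear space $\mathcal F\subset L_2[-1,1]$, a norm $P$ on $\mathcal F$, and a function $f^\circ$ with $P(f^\circ)=1$, with the following properties. Condition* (2.1) *holds for all $n$, with $m=0$ and $A$ depending only on $\alpha$. For independent, identically distributed (i.i.d.) errors with $S(t)=\Pr(|\epsilon_1|>t)$:*

*(a) If $J=\infty$ (with finite or infinite variance) and $f^*=f^\circ$, then*
$$n^{2/(2+\alpha)}\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2\to\infty\quad\text{in probability}.$$

*(b) If the errors are symmetric and $S(t)=\min(1,t^{-q})$ with $q>2$, then $\inf_{\lambda>0}\sup_{P(f^*)\le1}\mathrm E\|\hat f_\lambda-f^*\|_n^2$ has exactly the order* (2.7).

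The proof is in Section S.3. Together, Theorems 1(b) and 2(a) show that, for i.i.d. centered errors, (1.3) holds in its full generality if and only if $J<\infty$.

The condition is slightly stronger than a moment of order $q_\alpha$. If $S(t)\asymp t^{-q_\alpha}(\log t)^{-b}$ for large $t$, that moment is finite for $b>1$, whereas $J$ is finite only for $b>1/\theta$. This resembles the role of the $L_{2,1}$ condition in the multiplier central limit theorem (Ledoux and Talagrand (1991, Chap. 10)).

## 3. Rates for Bounded Total-Variation Classes

From here on, $x_i=2i/n-1$ in all statements about total-variation and Sobolev penalties. Let $P_k(f)$ be the total variation of $f^{(k-1)}$ on $[-1,1]$, and let $\mathcal F_k$ be the space where it is finite. We use $P_k$ when $f^*$ is only known to lie in $\mathcal F_{l+1}$, with $0\le l\le k-2$.

Condition (2.1) then holds with $\alpha=1/k$, taking $\mathcal G$ to be the polynomials of degree below $k$. Thus $q_\alpha=4k/(2k-1)\le8/3$, and bounded third moments suffice for every $k\ge2$. We impose no constraint on $\|\hat f_\lambda\|_\infty$.

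### 3.1. Estimating $f^*\in\mathcal F_{l+1}$ using $P_k$

**Lemma 3.** *Let $0\le l\le k-2$, $f^*\in\mathcal F_{l+1}$ and $P=P_k$. Assume* (2.2), *with $J<\infty$ for $\alpha=1/k$. If $\lambda_n\asymp n^{-2k(k+l)/\{4k(l+1)-1\}}$, then*
$$\mathrm E\|\hat f_{\lambda_n}-f^*\|_n^2=O\big(n^{-2k(2l+1)/\{4k(l+1)-1\}}\big).\tag{3.1}$$

Our representative is the convolution of $f^*$ with a kernel that reproduces polynomials of degree $l$, a standard device in approximation theory. The details are in Section S.5.

### 3.2. A comparison of rates

For $l=0$, (3.1) is the rate of Simon and Shojaie (2021), now under weak moments. For $l\ge1$, their exponent is $2k/(3k-l)$. Ours is strictly larger, because
$$(2l+1)(3k-l)-\{4k(l+1)-1\}=(2l-1)(k-l-1)>0 .$$

In their Section 3.4, they conjecture the improvement that would follow from a representative with squared error $\delta^{2l+1}$ and penalty $\delta^{-(k-l-1)}$. Lemma 3 establishes it. Their printed formula has $l+1$ in the numerator where (3.1) has $2l+1$. This appears to be a misprint, since the value $18/23$ that they report for $k=3$ and $l=1$ agrees with (3.1).

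## 4. Rates for Sobolev Classes

For $1<d\le\infty$, let $P_k^d(f)=\|f^{(k)}\|_{L_d[-1,1]}$. The same representative gives the following result.

**Lemma 4.** *In the setting of Lemma 3, take $P=P_k^d$, and put $\Gamma=4k(l+1)+1-2/d$. If $\lambda_n\asymp n^{-2k(k+l+1-1/d)/\Gamma}$, then*
$$\mathrm E\|\hat f_{\lambda_n}-f^*\|_n^2=O\big(n^{-2k(2l+1)/\Gamma}\big).\tag{4.1}$$

Simon and Shojaie (2021) obtain the exponents $2k/(4k+1)$ for $l=0$ and $2k/(3k-l+1)$ for $l\ge1$. The exponent in (4.1) is strictly larger for every finite $d$. At $d=2$ it equals $(2l+1)/(2l+2)$, the familiar exponent for linear estimators over these classes (Donoho and Johnstone (1998)). It exceeds that value precisely when $d<2$. Sobolev classes of order $l+1$ are contained in $\mathcal F_{l+1}$, so Lemmas 3 and 4 also apply to them.

## 5. Sharpness

Theorem 2 concerns the worst penalty. We now fix the penalty and the regression function, and ask whether representatives give the correct rate. Let
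$$a_n(\rho)=\inf\{\|f-f^*\|_n^2: f\in\mathcal F,\ P(f)\le\rho\}.$$

**Theorem 3.** *Assume* (2.1) *and* (2.2), *with $A,\alpha,m,S$ fixed and $J<\infty$. Let $\rho_n>0$, $\kappa_n=\kappa(\rho_n)$ and $\lambda_n=\kappa_n/\rho_n$, with $n\kappa_n\to\infty$. Suppose that*

*(i) $a_n(\rho_n)=O(\kappa_n)$, and $\liminf_n a_n(M\rho_n)/\kappa_n>0$ for every fixed $M$;*

*(ii) $\Pr\{N_{c\lambda_n}(\epsilon)\ge c\kappa_n\}\to1$ for some $c>0$.*

*Then*
$$\mathrm E\|\hat f_{\lambda_n}-f^*\|_n^2=O(\kappa_n)\qquad\text{and}\qquad\Big(\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2\Big)^{-1}=O_p(\kappa_n^{-1}).$$
*Condition (ii) holds for nondegenerate i.i.d. Gaussian errors whenever the entropy in* (2.1) *at $\delta=\tau_n\equiv\sqrt{\kappa_n}/\rho_n$ is at least a fixed positive multiple of $\tau_n^{-\alpha}$.*

Condition (i) says that $\rho_n$ balances the two errors, and that enlarging it by a constant factor does not remove the misspecification. The infimum over $\lambda$ is taken after seeing the data, so the lower bound applies to every tuning rule.

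**Lemma 5.** *In Lemmas 3 and 4, let the errors be i.i.d. and nondegenerate, and let $f^*(x)=x^l\mathbf 1(x>0)$. If $n^{-\gamma}$ is the rate in* (3.1) *or* (4.1), *respectively, then $(\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2)^{-1}=O_p(n^\gamma)$.*

Thus both rates are exact. Theorem 3 is proved in Section S.4, and Lemma 5 in Section S.5.

## 6. Discussion

The representative bound (1.3) needs only polynomial tails, and $J<\infty$ is the precise requirement. Chaining is applied only to random signs. Convexity and symmetry then transfer the result to other errors, with no logarithmic loss.

Three limitations should be noted. First, $J<\infty$ is necessary for the general theorem, but an individual penalty on a regular design may need less. Second, below $q_\alpha$, Theorem 2(b) identifies the expected loss at a deterministic $\lambda$, and we have not determined the order of the loss in probability. Third, all losses are measured at the design points, and our upper bounds do not supply a rule for selecting $\lambda$ from the data.

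## Supplementary Material

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

### S.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\hat f=\hat f_\lambda$. The first-order condition for (1.2) is
$$\langle y-\hat f,f-\hat f\rangle_n\le\lambda\{P(f)-P(\hat f)\}\quad\text{for all }f\in\mathcal F.\tag{S.1}$$
The triangle inequality gives $y-\hat f\in\lambda D$. The choices $f=0$ and $f=2\hat f$ give $\langle y-\hat f,\hat f\rangle_n=\lambda P(\hat f)$. Evaluating (2.3) at $\hat f$ therefore yields
$$N_\lambda(y)\ge\|\hat f\|_n^2\ge\min_{u\in\lambda D}\|y-u\|_n^2 .$$
Conversely, for $u\in\lambda D$ we have $N_\lambda(y)\le\sup_f\{2\langle y-u,f\rangle_n-\|f\|_n^2\}\le\|y-u\|_n^2$. As $y$ is arbitrary, both identities follow. The lower bound in (2.4) follows from $\hat f-f^*=\epsilon-(y-\hat f)$.

Now put $g=\hat f-f^O$. Taking $f=f^O$ in (S.1) and expanding gives
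$$\|\hat f-f^*\|_n^2+2\lambda P(\hat f)\le\|f^O-f^*\|_n^2+2\lambda P(f^O)+\{2\langle\epsilon,g\rangle_n-\|g\|_n^2\}.$$
For any $\mu>0$, the term in braces is at most $N_\mu(\epsilon)+2\mu\{P(\hat f)+P(f^O)\}$. The choices $\mu=\lambda$ and $\mu=\lambda/2$ give (2.4) and (2.5). ∎

*Proof of Lemma 2.* We extract Rademacher coefficients, a device familiar from the theory of cotype in Banach spaces. Let $L=\lfloor1/p\rfloor\ge1/(2p)$. Assign each index independently to one of $I_1,\dots,I_L$, with probability $p$ each, and to $I_0$ otherwise. Put $z_j=r\mathbf 1_{I_j}$.

Condition on the $z_j$, and draw new independent signs $\eta_0,\dots,\eta_L$. Write
$$\sum_{j=0}^L\eta_jz_j=u(\eta)+v(\eta),$$
where $u(\eta)$ is the nearest point of the convex set. Multiplying by $\eta_j$ and averaging gives
$$z_j=\mathrm E_\eta\{\eta_ju(\eta)\}+\mathrm E_\eta\{\eta_jv(\eta)\}.$$
The first term lies in the set, by symmetry and convexity. The $\eta_j$ are orthonormal, so Bessel's inequality gives
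$$\sum_{j=1}^LN(z_j)\le\sum_{j=1}^L\|\mathrm E_\eta\{\eta_jv(\eta)\}\|_n^2\le \mathrm E_\eta\|v(\eta)\|_n^2=\mathrm E_\eta N\Big(\sum_{j=0}^L\eta_jz_j\Big).$$
Unconditionally, $\sum_j\eta_jz_j$ has the law of $r$, and each of $z_1,\dots,z_L$ has the law of $r\mathbf 1_I$. Hence $L\,\mathrm EN(r\mathbf 1_I)\le \mathrm EN(r)$. ∎

### S.2. Proof of Theorem 1

Write $\kappa=\kappa(\rho)$. By (2.4), part (a) follows from
$$\mathrm EN_\lambda(\epsilon)\le C_\alpha\Psi(\kappa)+\sigma^2m/n\qquad\text{for }\lambda\ge\Psi(\kappa)/\rho.\tag{S.2}$$
In Steps 1–4, constants depend only on $\alpha$.

*Step 1: the null space.* Let $\mathcal F^\perp=\{f\in\mathcal F:\Pi f=0\}$. Each $f\in\mathcal F$ is a sum $g+h$, with $g\in\mathcal G$, $h\in\mathcal F^\perp$ and $P(f)=P(h)$. The first supremum in (2.3) therefore equals $\|\Pi z\|_n^2$ plus the same supremum over $\mathcal F^\perp$. Since $\mathrm E\|\Pi\epsilon\|_n^2\le\sigma^2m/n$, we may assume that $\mathcal F=\mathcal F^\perp$ and $m=0$.

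*Step 2: random signs.* We show by chaining and peeling that, for all $\mu>0$,
$$\mathrm EN_\mu(r)\le\min\big\{1,\ C(A/n)^{2/(2-\alpha)}\mu^{-1/s}\big\}.\tag{S.3}$$
The first bound holds because $0\in D$. For the second, let
$$Z(R)=\sup\{\langle r,f\rangle_n:\|f\|_n\le1,\ P(f)\le R\}.$$
The index set contains zero and has entropy at most $A(R/\delta)^\alpha$. Put $w=6/(2-\alpha)$. Dudley's inequality in its sub-Gaussian Orlicz form (van der Vaart and Wellner (1996, Corollary 2.2.5)) gives
$$\{\mathrm EZ(R)^w\}^{1/w}\le Cn^{-1/2}\int_0^1\{A(R/\delta)^\alpha\}^{1/2}d\delta\le C(A/n)^{1/2}R^{\alpha/2}.$$
Define $R_0$ and $b$ by $b=\mu R_0=(A/n)^{1/2}R_0^{\alpha/2}$. Split the second supremum in (2.3) according to whether $P(f)\le R_0$ or $2^{j-1}R_0<P(f)\le2^jR_0$. This gives
$$N_\mu(r)\le Z(R_0)^2+\sum_{j\ge1}\{Z(2^jR_0)-2^{j-1}b\}_+^2 .$$
Since $(x-a)_+^2\le x^wa^{2-w}$ for $x\geq0$ and $a>0$, the $j$th term has mean at most $Cb^22^{j(w\alpha/2+2-w)}=Cb^22^{-j}$. Finally, $b^2=(A/n)^{2/(2-\alpha)}\mu^{-1/s}$, which proves (S.3).

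*Step 3: grouping errors by size.* The function $N_\lambda$ is convex and even. If $\epsilon'$ is an independent copy of $\epsilon$, then
$$\mathrm EN_\lambda(\epsilon)\le \mathrm EN_\lambda\{r(\epsilon-\epsilon')\}\le \mathrm EN_\lambda(2r|\epsilon|).$$
The map $a\mapsto \mathrm E_rN_\lambda(ra)$ is convex and even in each coordinate, so it is nondecreasing in each $|a_i|$. By (2.2), we may couple the errors with i.i.d. copies $\xi_i$ of $\xi$, independent of $r$, so that $|\epsilon_i|\le\xi_i$. For $j\in\mathbb Z$, put
$$I_j=\{i:2^{j-1}<\xi_i\le2^j\},\qquad p_j=\Pr(2^{j-1}<\xi\le2^j),\qquad X_j=2^{j+1}r\mathbf 1_{I_j},$$
and omit all $j$ with $p_j=0$. Then $\mathrm EN_\lambda(\epsilon)\le \mathrm EN_\lambda(\sum_jX_j)$, and at most $n$ summands are nonzero.

Let $\mu_j>0$ be deterministic, with $\sum_j\mu_j\le\lambda$. Let $u_j$ be the projection of $X_j$ onto $\mu_jD$. Then $\sum_ju_j\in\lambda D$. Given the $\xi_i$, the residuals $X_j-u_j$ depend on disjoint sets of signs, so they are independent. They are also centered, because projection onto a symmetric convex set is an odd map. Using this orthogonality and then Lemma 2, we obtain
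$$\mathrm EN_\lambda(\epsilon)\le\sum_j\mathrm EN_{\mu_j}(X_j)\le8\sum_j4^jp_j\,\mathrm EN_{\mu_j/2^{j+1}}(r).\tag{S.4}$$

*Step 4: dividing the penalty among the groups.* Define
$$\psi_j=2^j\min\{2^jp_j,\ \kappa(2^jp_j)^\theta\}.$$
For $t\in[2^{j-2},2^{j-1}]$ we have $tS(t)\ge2^jp_j/4$. This interval therefore contributes at least $\psi_j/16$ to $\Psi(\kappa)$, and $\sum_j\psi_j\le16\Psi(\kappa)$. We may thus take $\mu_j=\psi_j/(16\rho)$.

If $\psi_j=4^jp_j$, the first bound in (S.3) shows that the $j$th summand on the right of (S.4) is at most $\psi_j$. Otherwise, use the second bound, together with $\kappa^{1/\theta}=(A/n)^{2/(2-\alpha)}\rho^{1/s}$ and $1/\theta=1+1/s$. The summand is then at most
$$C\,p_j2^{j(2+1/s)}\kappa^{1/\theta}\psi_j^{-1/s}=C\,\psi_j^{1/\theta}\psi_j^{-1/s}=C\psi_j .$$
Summing over $j$ proves (S.2).

*Step 5: part (b).* Let $J<\infty$, and fix $c>0$. For any $\rho>0$, apply (S.2) at radius $M\rho$, where $M=(J/c)^{1/\theta}$. Since $\Psi\{\kappa(M\rho)\}/(M\rho)\le JM^{-\theta}\kappa(\rho)/\rho$, we get
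$$\mathrm EN_{c\kappa(\rho)/\rho}(\epsilon)\le C(\alpha,J,c)\,\kappa(\rho)+\sigma^2m/n.\tag{S.5}$$
Take $\rho=P(f_n^O)$. By hypothesis, the event $\lambda_n\ge c\kappa(\rho)/\rho$ has probability arbitrarily close to one for large $n$ when $c$ is small. On this event, $N_{\lambda_n}(\epsilon)\le N_{c\kappa(\rho)/\rho}(\epsilon)$ and $\kappa(\rho)\le\lambda_n\rho/c$. Markov's inequality and (2.4) finish the proof. ∎

### S.3. Proof of Theorem 2

*Construction.* For $j\ge0$, let $B_j=\{i\le n:2^j\le i<2^{j+1}\}$. Define the Besov-type norm
$$Q_n(v)=n^{-1/2}\max_j\,2^{js}\sum_{i\in B_j}|v_i|,\qquad v\in\mathbb R^n .$$
Choose pairwise disjoint intervals $U_{i,n}\subset[-1,1]$ of length $2^{-n}/n$, for $1\le i\le n<\infty$, and points $x_{i,n}\in U_{i,n}$. Let $\mathcal F$ consist of the functions that are constant on each interval, vanish elsewhere, and satisfy
$$P(f)\equiv\sup_nQ_n\{f(x_{1,n}),\dots,f(x_{n,n})\}<\infty.$$
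They are square integrable, since $|f|\le\sqrt nP(f)$ on $U_{i,n}$. Let $f^\circ$ equal $\sqrt n$ on $U_{1,n}$ for each $n$, and zero elsewhere. Values on unobserved intervals can be set to zero, so the fitted vector $\hat v$ at sample size $n$ minimizes $\frac12\|y-v\|_n^2+\lambda Q_n(v)$.

*Entropy.* After rescaling, it suffices to cover, in Euclidean norm, a product of $\ell_1$ balls of dimensions $2^j$ and radii $2^{-js}$. The bound is classical, and we include a proof.

By Maurey's sampling argument, each point of the unit $\ell_1$ ball in $\mathbb R^K$ is within $M^{-1/2}$ of an average of $M$ vectors from $\{0,\pm e_1,\dots,\pm e_K\}$. There are at most $\binom{2K+M}{M}\le\{e(1+2K/M)\}^M$ such averages. Taking $M=K$ and refining each Euclidean ball by the volume bound also gives a cover of radius $\eta K^{-1/2}$ and size at most $(24/\eta)^K$, for $0<\eta\le1$.

Fix an integer $u\ge0$.

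- For $j=u-h$ with $h\ge0$, use the second cover with $\eta=2^{-h(1+1/\alpha)}$. Block $j$ is covered at radius $2^{-u/\alpha}2^{-h}$, with log-cardinality at most $C2^{u-h}(1+h)$.
- For $j=u+h$ with $h\ge1$, use the first cover with $M=\lfloor2^uh^{-3}\rfloor$, or the single point $0$ if $M=0$. The radius is at most $\sqrt2\,2^{-u/\alpha}2^{-hs}h^{3/2}$, and the log-cardinality is at most $C2^uh^{-2}$.

Summing over blocks, the entropy at radius $C2^{-u/\alpha}$ is at most $C2^u$. It is zero at radii above $\sum_j2^{-js}$. This proves (2.1).

*Regular levels.* For $t\in2^{\mathbb Z}$, put $w_t=t\{tS(t)\}^\theta$. Monotonicity of $S$ gives $J\le2\sum_tw_t$. Let $C_0=2^{1+2/\theta}$, and call $t$ *regular* if $S(t)>0$ and $S(t/2)\le C_0S(t)$. At every other level, $w_t\le w_{t/2}/2$. The sum $\sum_{t\le T}w_t$ is finite for each $T$, so
$$\sum_{t\le T,\ t\text{ regular}}w_t\ \ge\ \tfrac12\sum_{t\le T}w_t.\tag{S.6}$$

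Let $\mathcal T$ be a finite set of regular levels. For $t\in\mathcal T$, let $K_t=2^{j(t)}$ be the largest power of two with $K_t^{1+s}\le\sqrt n/\{tS(t)\}$. Suppose that $2\le K_t\le n/2$ for all $t\in\mathcal T$. We claim that, for $f^*=f^\circ$,
$$\inf_{\lambda>0}\|\hat f_\lambda-f^*\|_n^2\ge\min\Big\{\frac14,\ c_\alpha n^{-2/(2+\alpha)}\sum_{t\in\mathcal T}w_t\Big\}\tag{S.7}$$
with probability at least $1-5\sum_{t\in\mathcal T}\{K_tS(t)\}^{-1}$.

The block $B_{j(t)}$ has $K_t$ elements, and $f^\circ$ vanishes on it. Let $\nu_t(a)$ count its indices with $|\epsilon_i|>a$. By Chebyshev's inequality, with the stated probability,
$$\nu_t(t)\ge K_tS(t)/2\quad\text{and}\quad\nu_t(t/2)\le2C_0K_tS(t)\qquad\text{for all }t\in\mathcal T .$$
Work on this event, and fix any $\lambda$. If $Q_n(\hat v)<1/2$, then $|\hat v_1|<\sqrt n/2$, and the loss is at least $1/4$.

Suppose instead that $Q_n(\hat v)\ge1/2$. The vector $\hat v$ is the projection of $y$ onto $\{v:Q_n(v)\le Q_n(\hat v)\}$, a product of $\ell_1$ balls. On $B_{j(t)}$, therefore, $|\hat v_i|=(|\epsilon_i|-\tau)_+$ for some threshold $\tau\ge0$. If $\tau\le t/2$, then
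$$\sum_{i\in B_{j(t)}}\hat v_i^2\ge\nu_t(t)\,t^2/4\ge K_tt^2S(t)/8 .$$
If $\tau>t/2$, the constraint on this block is active, so
$$\sum_{i\in B_{j(t)}}|\hat v_i|=Q_n(\hat v)\sqrt nK_t^{-s}\ge K_t\,tS(t)/2 .$$
At most $\nu_t(t/2)$ of these coordinates are nonzero. By the Cauchy–Schwarz inequality, their sum of squares is at least $K_tt^2S(t)/(8C_0)$.

Since $1/(1+s)=1-\theta=2\alpha/(2+\alpha)$, the definition of $K_t$ gives
$$K_tt^2S(t)/n\ge\tfrac12n^{-2/(2+\alpha)}w_t.$$
In either case, the block contributes at least $c_\alpha n^{-2/(2+\alpha)}w_t$ to the loss.

Several levels may share a block. Their values of $tS(t)$ then differ by a factor of at most $2^{1+s}$. As the levels are dyadic, the sum of their $w_t$ is at most $C_\alpha$ times the value at the largest level. Summing over distinct blocks proves (S.7).

*Part (a).* If $J=\infty$, then (S.6) provides finite sets $\mathcal T$ with $\sum_{\mathcal T}w_t$ arbitrarily large. For fixed $\mathcal T$, each $K_t\asymp n^{\alpha/(2+\alpha)}$. Hence (S.7) holds with probability tending to one, which proves (a).

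*Part (b).* The upper bounds follow from (2.6), with $f^O=f^*$, $\rho=1$ and $\lambda=\Psi\{\kappa(1)\}$.

For the lower bound when $q>q_\alpha$, apply (S.7) with $\mathcal T=\{1\}$. When $q=q_\alpha$, every dyadic $t\ge1$ is regular and has $w_t=1$. Take $\mathcal T=2^{\mathbb Z}\cap[1,n^\eta]$. For a small fixed $\eta>0$ and large $n$, we have $2\le K_t\le n/2$ and $K_tS(t)\ge n^\eta$ throughout $\mathcal T$. Then (S.7) gives the factor $\log n$.

Now let $2<q<q_\alpha$. Put $T=n^{1/\{\alpha(q-1)\}}$ and $\psi=T^{2-q}$, which is the claimed order. Let $j$ be the smallest integer with $w\equiv2^{-2j/\alpha}\le\psi$. Then $w\asymp\psi$ and $2^j\le2\sqrt n$, so $B_j$ is a full block for large $n$. Let $f^*$ equal $\sqrt n\,2^{-j(1+s)}$ on $U_{i,n}$ for $i\in B_j$, and zero elsewhere. Direct calculation gives
$$P(f^*)=1,\qquad\|f^*\|_n^2=w,\qquad f^*\in wD .$$
Integration gives $\Psi\{\kappa(\rho)\}\le C\rho^{(q-2)/(q-1)}\psi$ for $\rho\le1$, with $C$ independent of $\rho$. Applying (S.2) with a small fixed $\rho$, we find a constant $C_1\ge2$ such that $\mathrm EN_{\lambda/2}(\epsilon)\le w/4$ for all $\lambda\ge C_1\psi$.

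For such $\lambda$, we have $f^*\in(\lambda/2)D$, and so $\|\hat f_\lambda\|_n^2=N_\lambda(f^*+\epsilon)\le N_{\lambda/2}(\epsilon)$. Minkowski's inequality then gives $\mathrm E\|\hat f_\lambda-f^*\|_n^2\ge w/4$.

For $\lambda<C_1\psi$, testing against coordinate vectors shows that every $u\in\lambda D$ has $|u_i|\le\lambda n^{1/\alpha}\le C_1T$. By (2.4),
$$\mathrm E\|\hat f_\lambda-f^*\|_n^2\ge \mathrm E(|\epsilon_1|-C_1T)_+^2\ge(C_1T)^2S(2C_1T)=c\,\psi .\qquad∎$$

### S.4. Proof of Theorem 3

By (i), there are $f_n^O$ with $P(f_n^O)\le\rho_n$ and $\|f_n^O-f^*\|_n^2=O(\kappa_n)$. The upper bound follows from (2.4) and (S.5).

Let $c$ be as in (ii). With probability tending to one, (2.4) shows that the loss is at least $c\kappa_n$ for all $\lambda\le c\lambda_n$. For the remaining $\lambda$, (2.5) and (S.5) give
$$\sup_{\lambda\ge c\lambda_n}P(\hat f_\lambda)\le3\rho_n+\frac{O(\kappa_n)+N_{c\lambda_n/2}(\epsilon)}{c\lambda_n}=O_p(\rho_n).$$
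Given $\eta>0$, this supremum is at most $M\rho_n$ with probability at least $1-\eta$, for a fixed $M$ and all large $n$. On that event, all the corresponding losses are at least $a_n(M\rho_n)$. Condition (i) now gives the lower bound.

It remains to verify (ii) for Gaussian errors. Let $B$ be the set in (2.1), and suppose that its entropy at $\tau_n$ is at least $a\tau_n^{-\alpha}$. Choose $L$ with $AL^{-\alpha}\le a/2$, and cover $B$ by a minimal family of balls of radius $L\tau_n$. The part $B'$ of $B$ in one of these balls has entropy at least $a\tau_n^{-\alpha}/2$ at radius $\tau_n$.

Every $h\in B'-B'$ satisfies $P(h)\le2$ and $\|h\|_n\le2L\tau_n$. Sudakov's inequality (Ledoux and Talagrand (1991, Theorem 3.18)) and the identity $A\tau_n^{-\alpha}=n\kappa_n$ give
$$\mathrm E\sup_{h\in B'-B'}\langle\epsilon,h\rangle_n\ge c'\tau_n\sqrt{\kappa_n}=c'\lambda_n .$$
By (2.3), $\mathrm EN_{c\lambda_n}(\epsilon)^{1/2}\ge(c'-2c)\sqrt{\kappa_n}/(2L)$. The function $N_{c\lambda_n}^{1/2}$ is $n^{-1/2}$-Lipschitz in Euclidean norm, so the Gaussian Poincaré inequality bounds its variance by $O(1/n)=o(\kappa_n)$. Thus (ii) holds for small $c$. ∎

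### S.5. Proofs of Lemmas 3, 4 and 5

Write $P_k^1=P_k$, so that all $1\le d\le\infty$ can be treated together.

*Entropy.* For $k\ge2$, the set $\{f:\|f\|_\infty+P_k(f)\le1\}$ has supremum-norm entropy at most $C_k\delta^{-1/k}$ (Birman and Solomyak (1967); see also Mammen and van de Geer (1997)). Subtracting a Taylor polynomial of degree $k-1$ at zero leaves a function bounded by $P_k(f)$. Moreover, $P_k\le2P_k^d$, and $f\mapsto f-\Pi f$ is a contraction in $\|\cdot\|_n$. Hence (2.1) holds with $\alpha=1/k$, $m=k$ and $A$ depending only on $k$.

*Representatives.* Extend $f^*$ to $\mathbb R$ so that $f^{*(l)}$ is constant beyond each endpoint, without increasing its variation $V=P_{l+1}(f^*)$. For $1/n\le\delta\le1$, let $V(x)$ be the variation of $f^{*(l)}$ on $[x-\delta,x+\delta]$. Then
$$V(x)\le V,\qquad\int V(x)\,dx\le2\delta V,\qquad\frac1n\sum_iV(x_i)\le2\delta V.\tag{S.8}$$
For the last bound, divide the intervals $[x_i-\delta,x_i+\delta]$ into $\lceil n\delta\rceil$ families with disjoint interiors.

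Choose a smooth $\varphi$ supported in $[-1,1]$, with $\int\varphi=1$ and $\int t^j\varphi(t)\,dt=0$ for $1\le j\le l$. Put $f^O(x)=\int\varphi(t)f^*(x-\delta t)\,dt$. On $[x-\delta,x+\delta]$, the function $f^*$ differs from its Taylor polynomial of degree $l$ at $x$ by at most $\delta^lV(x)$. Hence $|f^O(x)-f^*(x)|\le C\delta^lV(x)$. Since $\int\varphi^{(k-l)}=0$, we also have
$$|(f^O)^{(k)}(x)|=\delta^{l-k}\Big|\int\varphi^{(k-l)}(t)\{f^{*(l)}(x-\delta t)-f^{*(l)}(x)\}\,dt\Big|\le C\delta^{l-k}V(x).$$
By (S.8),
$$\|f^O-f^*\|_n^2\le CV^2\delta^{2l+1},\qquad P_k^d(f^O)\le CV\delta^{l-k+1/d}.$$

Take $\delta=\delta_n=n^{-2k/\Gamma}$, which satisfies $n\delta_n\to\infty$. Let $\rho_n=C'\delta_n^{l-k+1/d}$, with $C'$ large enough that $P_k^d(f^O)\le\rho_n$. Then
$$\kappa_n\equiv\kappa(\rho_n)\asymp\delta_n^{2l+1},\qquad\kappa_n/\rho_n\asymp\delta_n^{k+l+1-1/d},\qquad n\kappa_n\to\infty .$$
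Lemmas 3 and 4 follow from (2.4) and (S.5). We have also shown that $a_n(\rho_n)=O(\kappa_n)$. For Lemma 5, we check the remaining hypotheses of Theorem 3, with $\lambda_n=\kappa_n/\rho_n$.

*Condition (i).* Let $f^*(x)=x^l\mathbf 1(x>0)$ and $P_k^d(f)\le M\rho_n$. The $k$th forward difference with step $h$ is
$$\Delta_h^kf(x)=\int_{[0,h]^{k-1}}\Big\{f^{(k-1)}\Big(x+h+\sum_jt_j\Big)-f^{(k-1)}\Big(x+\sum_jt_j\Big)\Big\}\,dt.$$
It is at most $h^{k-1/d}M\rho_n$ in absolute value. In contrast, $\Delta_h^kf^*(x)\ge(h/2)^l$ for $x\in(-(k-\frac12)h,-(k-1)h]$, because only the last of the points $x,x+h,\dots,x+kh$ is positive.

Let $h$ be a multiple of $2/n$ with $h\sim c_M\delta_n$. For small $c_M>0$ and large $n$, we have $h^{k-1/d}M\rho_n\le(h/2)^l/2$. For each design point $x$ in the above interval, it follows that
$$\sum_{j=0}^k(f-f^*)^2(x+jh)\ge ch^{2l}.$$
There are at least $cnh$ such $x$, and the points $x+jh$ are distinct design points. Thus $a_n(M\rho_n)\ge ch^{2l+1}$, which is of order $\kappa_n$.

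*Condition (ii).* Let $K=\lceil n\kappa_n\rceil$, so that $K\to\infty$ and $K/n\to0$. Take a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[1/4,3/4]$. For $1\le j\le K$, define
$$\phi_j(x)=\phi\{K(x+1)/2-j+1\},\qquad W_j=\langle\epsilon,\phi_j\rangle_n,\qquad g=\sum_j\operatorname{sign}(W_j)\phi_j .$$
The supports are disjoint. Hence the $W_j$ are independent, $\|g\|_n\le1$, and $P_k^d(g)\le CK^k$.

Symmetrization, Jensen's inequality and Khintchine's inequality give
$$\mathrm E|W_j|\ge\tfrac12\,\mathrm E|\epsilon_1|\;\mathrm E|\langle r,\phi_j\rangle_n|\ge c(nK)^{-1/2}.$$
Also, $\operatorname{var}(\sum_j|W_j|)\le\sigma^2/n$. Therefore $\langle\epsilon,g\rangle_n=\sum_j|W_j|\ge c'\sqrt{\kappa_n}$ with probability tending to one.

The identity $n\kappa_n=A(\rho_n/\sqrt{\kappa_n})^{1/k}$ gives $\lambda_nK^k\le C\sqrt{\kappa_n}$. Using $g$ in (2.3), we obtain $N_{c\lambda_n}(\epsilon)^{1/2}\ge(c'-Cc)\sqrt{\kappa_n}$ with probability tending to one. This proves (ii) for small $c$, and Lemma 5 follows. ∎
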